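\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\spnewtheorem{procedure}{Procedure}{\bfseries}{\rmfamily}
\newcommand{\Emb}{\mathit{Emb}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pto}{\rightharpoonup}

\title{A Set-Theoretic Hilbert Basis Theorem for Graph Minors, with an
Application to Attributed Graph Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The graph minor theorem makes coverability decidable for lossy graph
transformation systems (GTSs) with finitely many labels. We extend this to
edges that carry numbers. Our main result generalizes both the graph minor
theorem and the set-theoretic form of Hilbert's basis theorem: over any field,
every minor-closed family of algebraic sets of edge weightings is defined by
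finitely many equations. The same holds for every embedding order that is a
well-quasi-order under all well-quasi-ordered labellings. Unlike Gr\"obner
basis methods, the proof needs no compatible ordering of the variables. We
obtain a terminating backward search for GTSs with rational attributes,
polynomial updates and guards of the form $g\neq 0$. It decides whether a
polynomial equation holds at all occurrences of a given graph in all reachable
states, provided that the system contains all edge contraction rules or that
the paths in its reachable graphs respect a given length bound.
\end{abstract}

\section{Introduction}

Two finiteness theorems are behind many backward algorithms for infinite-state
systems. In a well-structured transition system \cite{ACJT,FS} the states are
well-quasi-ordered, so increasing chains of upward-closed sets become
stationary. This handles an unbounded number of components. In a program with
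finitely many numerical variables, polynomial assignments and disequality
guards, the preconditions of a polynomial equation become stationary by
Hilbert's basis theorem \cite{MS}. This handles unbounded data.

Graph transformation systems (GTSs) call for both at once. Their states are
graphs of unbounded size, and models usually attach values such as
identifiers, keys or counters to these graphs \cite{EEPT}. Joshi and K\"onig
\cite{JK} used the graph minor theorem \cite{RS20,RS23} to decide coverability
for lossy GTSs, that is, for rule sets containing the edge contraction rules.
K\"onig and St\"uckrath \cite{KS} turned this into a general framework, which
also includes the subgraph and induced subgraph orderings on graphs with
bounded paths (and, for the latter, bounded edge multiplicity). All of these
results assume a finite set of labels.

In this paper we let every edge carry a vector of numbers. Rules may read
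arbitrary inputs, compute polynomials and test disequalities. An error is an
occurrence of a given graph at which a given polynomial does not vanish.
Typical errors are two connected processes that have decided on different
values, or three shares of a secret that are inconsistent. We show that the
backward search extends to this setting for all three orderings of \cite{KS},
with the same restrictions on the underlying graphs. For lossy systems there
is no restriction on the graphs at all.

Termination does not follow by applying the two finiteness theorems side by
side. The number of variables grows with the graph, and every embedding renames
them. The known Gr\"obner methods for infinitely many variables
\cite{Cohen,AH,HS,LS,GL} need a linear order on the variables that embeddings
preserve, so that leading monomials are mapped to leading monomials. No such
order is known for graph minors \cite{ARS}. Ai, Ramos and Shi \cite{ARS}
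recently removed the need for an order in the case of finitely generated
modules. This covers polynomials of bounded degree, but the degrees in a
backward search are not bounded.

Our main result, Theorem~\ref{thm:basis}, needs neither an order nor a degree
bound. It says that if finite structures are well-quasi-ordered under all
well-quasi-ordered labellings, then every family of algebraic sets on them
that is closed under restriction is defined by finitely many equations. For
minors this is a version of the graph minor theorem with weights in a field
(Theorem~\ref{thm:minor-basis}). It also has a purely combinatorial
consequence: the graph minor theorem remains true with an unbounded number of
edge colours, if colours may be merged. The theorem concerns zero sets, which
is what the search requires. We do not prove the ascending chain condition for
arbitrary ideals.

After stating the basis theorem we give sufficient conditions for the backward
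search and verify them for the three orderings. The proofs are collected in
Appendix~\ref{sec:proofs}.

\section{Preliminaries}

\subsection{Labelled Well-quasi-orders}

A quasi-order is a \emph{well-quasi-order (wqo)} if every infinite sequence
$z_0,z_1,\dots$ has indices $i<j$ with $z_i\le z_j$. Well-ordered sets and
finite products of wqos are wqos. So are the finite words over a wqo under the
subword ordering, by Higman's lemma \cite{Higman}.

To attach data to a structure we must know where an embedding sends each of
its parts.

\begin{definition}[Embedding system, labelled wqo]\label{def:emb}
An \emph{embedding system} consists of a set of objects, a finite set $P(F)$
of \emph{slots} for every object $F$, and a set $\Emb(F,G)$ of injective maps
$P(F)\to P(G)$ for all objects $F,G$. These maps are called \emph{embeddings}.
They must include the identities and be closed under composition.

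The system is a \emph{labelled wqo} if for every wqo $\Omega$, all objects
$F_0,F_1,\dots$ and all maps $\lambda_i\colon P(F_i)\to\Omega$ there are $i<j$
and $\mu\in\Emb(F_i,F_j)$ such that $\lambda_i(p)\le\lambda_j(\mu(p))$ for all
$p\in P(F_i)$.
\end{definition}

Let $K$ be a field. For a finite set $P$ we write $K[P]$ for the polynomial
ring with one variable $x_p$ for each $p\in P$. An injection
$\mu\colon P\to P'$ sends $f\in K[P]$ to the polynomial $\mu(f)\in K[P']$
obtained by renaming $x_p$ to $x_{\mu(p)}$. Thus $\mu(f)(a)=f(a\circ\mu)$ for
$a\in K^{P'}$.

\begin{definition}[State and pattern]
A \emph{state} is a pair $(G,a)$ of an object $G$ and a point
$a\in K^{P(G)}$. We write $(F,b)\sqsubseteq(G,a)$ if $b=a\circ\mu$ for some
$\mu\in\Emb(F,G)$.

A \emph{pattern} is a pair $(F,f)$ with $f\in K[P(F)]$. The state $(G,a)$
\emph{covers} $(F,f)$ if $f(a\circ\mu)\ne0$ for some $\mu\in\Emb(F,G)$. It
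covers a set of patterns if it covers one of its members.
\end{definition}

The states covering a pattern form an upward-closed set. In general this set
has infinitely many minimal elements, since states on the same object with
different values are incomparable. In particular $\sqsubseteq$ is in general
not a wqo.

\subsection{Attributed Graph Transformation Systems}

Fix a finite set $\Lambda$ of labels, each with an arity, and a number $d$ of
attributes per edge.

\begin{definition}[Attributed graph]
A \emph{(hyper)graph} $G$ has finite sets $V_G$ of nodes and $E_G$ of edges.
Every edge has a label in $\Lambda$ and is attached to a tuple of nodes whose
length is the arity of the label. A \emph{morphism} maps nodes to nodes and
edges to edges, preserving labels and attachments. We put
$P(G)=E_G\times\{1,\dots,d\}$ and call a state $(G,a)$ with $a\in K^{P(G)}$ an
\emph{attributed graph}.
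\end{definition}

A map on edges acts on slots through the first component, and we use the same
name for both maps. All embeddings between graphs will be given by injective
maps on edges, and will include the isomorphisms. Since $\Omega^d$ is a wqo
whenever $\Omega$ is, it suffices to check Definition~\ref{def:emb} for
labellings of edges. Isomorphic attributed graphs are identified.

\begin{definition}[Attributed graph rewriting]\label{def:rewriting}
A \emph{rule} $r=(L,R,\rho,g,u)$ consists of graphs $L$ and $R$, a partial map
$\rho\colon V_L\pto V_R$, a \emph{guard} $g$ and an \emph{update} $u_p$ for
each $p\in P(R)$. The guard and the updates are polynomials in the variables
$x_q$, $q\in P(L)$, and in \emph{input variables} $y=(y_1,\dots,y_\ell)$. An
\emph{attributed GTS} is a finite set of rules.

A \emph{match} is an injective morphism $m\colon L\to G$. It determines a step
$G\Rightarrow_{r,m}H$ as follows. The node set of $H$ is
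$(V_G\setminus m(V_L))\uplus V_R$. Let $\varphi\colon V_G\pto V_H$ be the
identity outside $m(V_L)$, and let $\varphi(m(v))=\rho(v)$. An edge of $G$
\emph{survives} if it is not in $m(E_L)$ and $\varphi$ is defined on all its
nodes. The edges of $H$ are the surviving edges, reattached along $\varphi$,
and the edges of $R$.

For $a\in K^{P(G)}$ and $c\in K^\ell$, let $U_{r,m}(a,c)\in K^{P(H)}$ agree
with $a$ on surviving edges and have the value $u_p(a\circ m,c)$ at
$p\in P(R)$. If $g(a\circ m,c)\neq0$, there is a transition
$(G,a)\Rightarrow(H,U_{r,m}(a,c))$.
\end{definition}

On the underlying graphs this is single-pushout rewriting, including the
deletion and merging of nodes. An edge is preserved by deleting and recreating
it. The non-injective matches of \cite{KS} are obtained by adding finitely
many quotients of each rule. A conjunction of guards is expressed by their
product, and a disjunction by several rules.

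The \emph{coverability problem} asks, for a state $s$ and a finite set $\cF$
of patterns, whether some state reachable from $s$ covers $\cF$. For
$\cF=\{(F,f)\}$ a negative answer means that $f=0$ holds at every occurrence
of $F$ in every reachable state. The problem studied in \cite{KS} is the case
without attributes and with $f=1$.

\begin{example}\label{ex:shares}
We model groups of processes, each of which shares a secret line in the plane.
Let $K=\mathbb{Q}$ and $d=2$. Nodes are processes, binary $C$-edges are
connections whose direction and attributes are ignored, and a unary $S$-edge
holds a \emph{share}, a point of $K^2$. There are three kinds of rules.
\begin{enumerate}[(a)]
\item A group is founded: two connected processes are created, with shares
$(y_1,y_2)$ and $(y_3,y_4)$.
\item Two connected processes with shares $z,z'$ admit a new process. It is
connected to both and receives the share $y_1z+(1-y_1)z'$.
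\item Two processes with a common neighbour become connected.
\end{enumerate}
In addition any edge may be lost and any connection may be contracted. The
number of groups is unbounded, and a group can contain arbitrarily large
cliques. A state is erroneous if one connected component holds three shares
that are not collinear.
\end{example}

The form of the guards cannot be relaxed to equations.

\begin{proposition}\label{prop:equations}
If guards $x_p=0$ are also allowed, coverability over $\mathbb{Q}$ is
undecidable, even if all reachable graphs have at most one edge and edges may
be lost at any time.
\end{proposition}

\section{A Basis Theorem for Labelled Well-quasi-orders}

The following notion takes the place of a downward-closed set.

\begin{definition}[Closed family]
A \emph{closed family} $X$ assigns to every object $G$ a set
$X(G)\subseteq K^{P(G)}$ which is the common zero set of some polynomials, in
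such a way that $a\circ\mu\in X(F)$ for all $a\in X(G)$ and
$\mu\in\Emb(F,G)$. A set $\cW$ of patterns is a \emph{basis} of $X$ if, for
every state $(G,a)$, we have $a\in X(G)$ exactly when $(G,a)$ does not cover
$\cW$.
\end{definition}

\begin{theorem}[Basis theorem]\label{thm:basis}
Let $K$ be a field, and consider an embedding system that is a labelled wqo.
\begin{enumerate}[(i)]
\item Let $(F_i,f_i)$, $i\in\mathbb{N}$, be patterns and let
$a_i\in K^{P(F_i)}$ satisfy $f_i(a_i)\ne0$. Then there are $i<j$ such that
$(F_j,a_j)$ covers $(F_i,f_i)$.
\item Every closed family has a finite basis.
\end{enumerate}
\end{theorem}

The proof allows a slot to hold a countable ordinal in place of a value, and
takes a counterexample to (i) that is minimal in the number of slots holding
values. By minimality, every disequation that is true at $a_i$ and ignores one
such slot $p$ remains true along some embedding $\mu$ into a later object. The
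ordinals guarantee that $\mu(p)$ again holds a value. We then count, with
multiplicity, the values that later objects leave possible at a slot when all
other slots are fixed. This number is finite, and for a suitable disequation
it decreases strictly from $p$ to $\mu(p)$. This cannot go on forever.

A wqo without labels would not be enough. Directed paths are a wqo under the
subgraph ordering. Let $F_i$ be the path with $i+2$ edges, let $a_i$ be $1$ on
its first and last edge and $0$ elsewhere, and let $f_i$ be the product of the
variables of these two edges. Then (i) fails.

\section{Attributed GTSs: A General Framework}\label{sec:framework}

In this section $K$ is an infinite computable field, for instance
$\mathbb{Q}$. We fix an attributed GTS and an embedding system on all graphs
for which the sets $\Emb(F,G)$ are computable. As in \cite{KS}, we also fix a
decidable set $\cQ$ of graphs that is downward-closed: if $G\in\cQ$ and
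$\Emb(F,G)\neq\emptyset$, then $F\in\cQ$.

Two conditions connect the rules with the embeddings. The first is the usual
one for well-structured systems.

\begin{definition}[Compatibility]
The GTS is \emph{compatible} if for all states $s\sqsubseteq t$ and every
transition $s\Rightarrow s'$ there is a state $t'$ with $t\Rightarrow^*t'$ and
$s'\sqsubseteq t'$.
\end{definition}

The second corresponds to the pushout closure of \cite{KS}. It says that only
a bounded part of a graph contributes to an occurrence of $F$ after one step.
It does not mention attributes.

\begin{definition}[Bounded steps]\label{def:bounded}
The GTS has \emph{bounded steps} on $\cQ$ if there is a computable function
$\beta$ with the following property. Let $G\in\cQ$, $G\Rightarrow_{r,m}H$ and
$\mu\in\Emb(F,H)$. Then there are a step $G'\Rightarrow_{r,m'}H'$ and
embeddings $\nu\in\Emb(G',G)$ and $\mu'\in\Emb(F,H')$ such that:
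\begin{enumerate}
\item $G'$ has at most $\beta(F,r)$ nodes and edges;
\item $\nu\circ m'=m$ on $E_L$;
\item for each $e\in E_F$, either $\mu(e)$ and $\mu'(e)$ are the same edge of
$R$, or both are surviving edges and $\mu(e)=\nu(\mu'(e))$.
\end{enumerate}
\end{definition}

We call a pattern $(F,f)$ \emph{redundant} for a finite set $\cW$ of patterns
if some power of $f$ lies in the ideal of $K[P(F)]$ generated by
\[
  \{\mu(f')\mid (F',f')\in\cW,\ \mu\in\Emb(F',F)\}.
\]
This is a radical membership test in finitely many variables and hence
decidable \cite{CLO}. Several patterns and embeddings may be needed together
to make one pattern redundant.

\begin{procedure}[Backward search with patterns]\label{proc:main}\mbox{}

\noindent\textit{Input:} An attributed GTS with bounded steps on $\cQ$ and a
finite set $\cF$ of patterns.

\noindent\textit{Preparation:} Set $\cW=\emptyset$. Put all $(F,f)\in\cF$ with
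$F\in\cQ$ into a queue.

\noindent\textit{Backward Step:} While the queue is not empty, remove a
pattern $(F,f)$ from it and do the following.
\begin{enumerate}
\item If $(F,f)$ is redundant for $\cW$, discard it. Otherwise add it to $\cW$
and perform substeps 2 and 3.
\item Enumerate all rules $r$, all graphs $G\in\cQ$ with at most $\beta(F,r)$
nodes and edges, all steps $G\Rightarrow_{r,m}H$ and all $\mu\in\Emb(F,H)$.
\item For each such choice, let $g$ be the guard of $r$ and
$x=(x_p)_{p\in P(G)}$. Expand
\begin{equation}\label{eq:pre}
  h(x,y)=g(x\circ m,y)\cdot f\bigl(U_{r,m}(x,y)\circ\mu\bigr)
        =\sum_\gamma h_\gamma(x)\,y^\gamma
\end{equation}
as a polynomial in $y$, and put all patterns $(G,h_\gamma)$ with
$h_\gamma\neq0$ into the queue.
\end{enumerate}

\noindent\textit{Result:} The set $\cW$.
\end{procedure}

\begin{theorem}[Coverability]\label{thm:cover}
Suppose that the embedding system is a labelled wqo on $\cQ$, and that the GTS
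is compatible and has bounded steps on $\cQ$. Then
Procedure~\ref{proc:main} terminates, and for every state $s$:
\begin{enumerate}[(i)]
\item If $s$ covers $\cW$, then $\cF$ is coverable from $s$.
\item If $\cF$ is coverable from $s$ by a run all of whose graphs lie in
$\cQ$, then $s$ covers $\cW$.
\end{enumerate}
In particular, the procedure decides coverability from every state from which
only graphs in $\cQ$ are reachable.
\end{theorem}

\section{Labelled Well-quasi-orders for Attributed GTSs}

We now treat the three orderings of \cite{KS}. In statements about algorithms,
$K$ is again infinite and computable.

\subsection{Minor Ordering}

To \emph{contract} an edge means to remove it and to merge its nodes according
to some partition. The discrete partition just deletes the edge.

\begin{definition}[Minor embedding, lossy GTS]
An injection $\mu\colon E_F\to E_G$ is a \emph{minor embedding} if
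contractions and deletions of isolated nodes turn $G$ into a copy of $F$ in
which $\mu(e)$ is the copy of $e$, for every $e\in E_F$.

A \emph{contraction rule} has a left-hand side with one edge and no isolated
nodes, a right-hand side without edges, a total surjective map $\rho$ and the
guard $1$. A GTS is \emph{lossy} if it contains all of the finitely many
contraction rules.
\end{definition}

\begin{proposition}\label{prop:minor}
Minor embeddings form a labelled wqo on the set of all graphs. Every
attributed GTS has bounded steps on this set, and every lossy one is
compatible.
\end{proposition}

The first assertion is due to Robertson and Seymour \cite{RS23}. Together with
Theorem~\ref{thm:basis} it gives the following result.

\begin{theorem}[Basis theorem for graph minors]\label{thm:minor-basis}
Let $K$ be any field. For every graph $G$ let $X(G)\subseteq K^{P(G)}$ be an
algebraic set, and suppose that restricting a point of $X(G)$ to a minor $F$
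always gives a point of $X(F)$. Then there are finitely many patterns
$(F_1,f_1),\dots,(F_n,f_n)$ such that, for every $G$,
\[
  X(G)=\{a\mid f_i(a\circ\mu)=0\text{ for all $i$ and all minor embeddings
  $\mu$ of $F_i$ into $G$}\}.
\]
\end{theorem}

If every $X(G)$ is either empty or the whole space, this says that a
minor-closed class has finitely many excluded minors. Polynomials of unbounded
degree are used in the next consequence, whose statement involves no algebra.

\begin{corollary}[Unboundedly many colours]\label{cor:colours}
Let $G_0,G_1,\dots$ be graphs with arbitrary edge colourings
$a_i\colon E_{G_i}\to\mathbb{N}$. There are $i<j$ and a minor embedding of
$G_i$ into $G_j$ that maps edges of different colours to edges of different
colours.
\end{corollary}

In other words, edge-coloured graphs are well-quasi-ordered by taking minors
and merging colour classes. Both results also hold for undirected graphs,
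which form a labelled wqo as well, as one sees by orienting the edges
arbitrarily.

For verification we apply Theorem~\ref{thm:cover} with $\cQ$ the set of all
graphs.

\begin{theorem}[Lossy attributed GTSs]\label{thm:lossy}
For lossy attributed GTSs over an infinite computable field, coverability with
respect to minor embeddings is decidable. Moreover, one can compute a finite
set of patterns that is covered by exactly those states from which $\cF$ is
coverable.
\end{theorem}

A lossy system can perform the contractions of a minor embedding itself. The
answer is therefore the same if errors are specified by subgraphs. The result
of the search also treats all initial values at once: for a given initial
graph, it yields equations describing exactly the safe attribute values.

\begin{example}
The system of Example~\ref{ex:shares} is lossy. Let $F$ be a single node with
three $S$-edges holding $z_1,z_2,z_3$, and let $f$ be the determinant with
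rows $(1,z_i)$. A state covers $(F,f)$ exactly when it is erroneous. No rule
leads from a correct state to an erroneous one, even over the algebraic
closure of $\mathbb{Q}$. By the Nullstellensatz, all patterns produced from
$(F,f)$ are therefore redundant. The search returns $\{(F,f)\}$, so the system
is safe when started from the empty graph. For rule~(b) one sees why several
embeddings are needed together: substituting the new share into $f$ gives a
linear combination of two determinants, one for each parent.
\end{example}

\subsection{Subgraph Ordering}

A \emph{subgraph embedding} is the edge map of an injective morphism. A
\emph{path} of length $n$ is a sequence $v_0,e_1,v_1,\dots,e_n,v_n$ of
distinct nodes and edges in which $e_i$ is attached to $v_{i-1}$ and $v_i$.
Let $\cG_k$ be the set of graphs with no path longer than $k$. With this
restriction on the graphs, the system need not be lossy.

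\begin{proposition}\label{prop:subgraph}
Subgraph embeddings form a labelled wqo on $\cG_k$. Every attributed GTS is
compatible and has bounded steps on $\cG_k$. Hence Theorem~\ref{thm:cover}
applies with $\cQ=\cG_k$.
\end{proposition}

If the reachable graphs leave $\cG_k$, the search still terminates. It then
either proves that an error is reachable or proves that none is reachable
within $\cG_k$.

\subsection{Induced Subgraph Ordering}

An injective morphism $F\to G$ is \emph{induced} if its image contains every
edge of $G$ whose nodes all lie in the image. Its edge map is an \emph{induced
subgraph embedding}. Let $\cG_{k,n}$ consist of the graphs in $\cG_k$ in which
at most $n$ edges have the same label and the same tuple of nodes.

For this ordering a rule may also have \emph{negative edge conditions}. Such a
condition names a label and a tuple of nodes of $L$. It forbids a match $m$ if
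an edge outside $m(E_L)$ with this label is attached to the image of the
tuple.

\begin{proposition}\label{prop:induced}
Induced subgraph embeddings form a labelled wqo on $\cG_{k,n}$. Every
attributed GTS with negative edge conditions is compatible and has bounded
steps on $\cG_{k,n}$. Hence Theorem~\ref{thm:cover} applies with
$\cQ=\cG_{k,n}$.
\end{proposition}

Here edges may have any arity, whereas the corresponding instance in
\cite{KS} is restricted to binary edges.

\section{Conclusion}

We have shown that every labelled wqo satisfies a set-theoretic basis theorem
over every field. As a result, the backward search for GTSs still terminates
when edges carry numbers, under polynomial updates and disequality guards. For
lossy systems this decides coverability on arbitrary hypergraphs. For other
systems it does so under the bounds on paths and multiplicities used in
\cite{KS}.

Two questions remain open. The first is whether chains of arbitrary ideals
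that are closed under minor embeddings become stationary. Our argument
evaluates polynomials at points and does not see nilpotent elements. The
second is how much the attributes add to the complexity of the search. The
proof gives no bound, and we have not implemented the procedure.

\smallskip
\noindent\textit{Related work.}
The restriction to a set $\cQ$ and the form of Theorem~\ref{thm:cover} come
from \cite{KS}. Polynomial preconditions as in (\ref{eq:pre}), including the
treatment of guards and inputs, are those of M\"uller-Olm and Seidl \cite{MS}.
Goubault-Larrecq \cite{Gou} proposed Noetherian spaces as a common setting for
wqos and Hilbert's theorem. He applied them to polynomial programs with
finitely many variables that communicate over lossy channels.

Basis theorems for infinitely many variables up to symmetry go back to Cohen
\cite{Cohen}; see also \cite{AH,HS}. Laudone and Snowden \cite{LS} treat
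combinatorial categories, Mamun, Nalikka and Ramos \cite{MNR} treat cographs,
and Ghosh and Lasota \cite{GL} treat ordered data domains. Ghosh and Lopez
\cite{GLo} give algorithms and applications to polynomial automata. These
works reach the stronger conclusion for all ideals, but they use a compatible
order, possibly after adding structure. Graphs with bounded paths can be
ordered along a forest, so among our three instances it is the minor ordering
that needs the new argument. The closest result without an order is the
theorem of Ai, Ramos and Shi \cite{ARS} on finitely generated modules. Their
proof uses a colouring whose number of colours grows with the size of a
generator.

Our proof uses the minimal bad sequence argument of Nash-Williams \cite{NW}.
Labelled categories of finite sets and injections, and the idea of testing
them with ordinal labels, go back to K\v{r}\'{\i}\v{z} and Thomas \cite{KT}.
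Lemma~\ref{lem:delta} is an elementary form of the classical semicontinuity of
the length of a fibre. Lemma~\ref{lem:forest} follows the argument of Ding
\cite{Ding}.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Attributed Graph Transformation Systems}

\begin{proof}[of Proposition~\ref{prop:equations}]
Represent a configuration of a two-counter machine by one edge of arity zero.
Its label is the control state and its two attributes are the counters.
Increments are updates, decrements are updates guarded by $x_p\neq0$, and zero
tests use the guard $x_p=0$. Once the edge is lost, no rule applies. So the
pattern consisting of the halting edge and the polynomial $1$ is coverable
exactly when the machine halts. \qed
\end{proof}

\subsection{The Basis Theorem}

We first define the number that will decrease. Let $P$ be a finite set,
$p\in P$ and $a\in K^P$, and let $X\subseteq K^P$ be an arbitrary subset. For
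$h\in K[P]$, let $h|_{a,p}\in K[x_p]$ be obtained by substituting $a(q)$ for
$x_q$ for all $q\ne p$. For $n\in\mathbb{N}$ put
\[
  V_n(X,a,p)=\{\,h|_{a,p}\mid h\in K[P]\text{ vanishes on }X,\
  \deg_{x_p}h\le n\,\}.
\]
This is a subspace of the $(n+1)$-dimensional space of polynomials in $x_p$ of
degree at most $n$. Let $\delta_n(X,a,p)=n+1-\dim V_n(X,a,p)$.

The space $V_{n+1}$ contains $V_n+x_pV_n$. If $V_n\ne0$, this sum is strictly
larger than $V_n$, as one sees from an element of largest degree, and so
$\delta_{n+1}\le\delta_n$. There are therefore two cases. Either all $V_n$ are
zero and $\delta_n$ tends to infinity, or $\delta_n$ is non-increasing from
the first $n$ with $V_n\neq0$ on and is eventually constant. In both cases we
can define
\[
  \delta(X,a,p)=\lim_{n\to\infty}\delta_n(X,a,p)\in\mathbb{N}\cup\{\infty\}.
\]

\begin{lemma}\label{lem:delta}
\begin{enumerate}[(a)]
\item If some $f\in K[P]$ vanishes on $X$ but not at $a$, then
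$\delta(X,a,p)$ is finite and $\delta(X,a,p)<\delta(X\cup\{a\},a,p)$.
\item If $\delta(X,a,p)$ is finite, there is $g\in K[P\setminus\{p\}]$ with
$g(a)\ne0$ such that $\delta(X,b,p)\le\delta(X,a,p)$ for all $b\in K^P$ with
$g(b)\ne0$.
\item Let $\mu\colon P\to P'$ be injective, and let $Y\subseteq K^{P'}$ be
such that $z\circ\mu\in X$ for all $z\in Y$. Then
$\delta(Y,b,\mu(p))\le\delta(X,b\circ\mu,p)$ for all $b\in K^{P'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $n\ge\deg_{x_p}f$. Then $V_n(X,a,p)$ contains $f|_{a,p}$, which does
not vanish at $a(p)$. In particular this space is nonzero, so $\delta(X,a,p)$
is finite. All elements of its subspace $V_n(X\cup\{a\},a,p)$ vanish at
$a(p)$, so the subspace is proper. Hence
$\delta_n(X,a,p)+1\le\delta_n(X\cup\{a\},a,p)$ for all large $n$.

(b) Choose $n$ with $V_n(X,a,p)\neq0$ and $\delta_n(X,a,p)=\delta(X,a,p)$.
Choose $h_1,\dots,h_k$ vanishing on $X$, of degree at most $n$ in $x_p$, such
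that the $h_i|_{a,p}$ form a basis of $V_n(X,a,p)$. The coefficients of
$1,x_p,\dots,x_p^n$ in the $h_i$ form a $k\times(n+1)$ matrix over
$K[P\setminus\{p\}]$ that has rank $k$ at $a$. Let $g$ be a $k\times k$
subdeterminant with $g(a)\ne0$. If $g(b)\ne0$, then
$\dim V_n(X,b,p)\ge k\ge1$, and hence
\[
  \delta(X,b,p)\le\delta_n(X,b,p)\le n+1-k=\delta(X,a,p).
\]

(c) If $h$ vanishes on $X$, then $\mu(h)$ vanishes on $Y$. Since $\mu$ is
injective, the degree of $\mu(h)$ in $x_{\mu(p)}$ equals that of $h$ in $x_p$,
and $\mu(h)|_{b,\mu(p)}$ equals $h|_{b\circ\mu,p}$ up to the name of the
variable. So $V_n(X,b\circ\mu,p)$ embeds into $V_n(Y,b,\mu(p))$ for every $n$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:basis}]
(i) Let $\omega_1$ be the first uncountable ordinal. A \emph{term} is a tuple
$T=(F,\lambda,a,f)$ as follows. $F$ is an object, and $\lambda$ assigns an
ordinal $\le\omega_1$ to every slot of $F$. The slots in
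$A=\lambda^{-1}(\omega_1)$ are called \emph{active}. Finally $a\in K^A$ and
$f\in K[A]$ satisfy $f(a)\ne0$.

An \emph{arrow} $T\to T'$ is an embedding $\mu\in\Emb(F,F')$ with
$\lambda(p)\le\lambda'(\mu(p))$ for all slots $p$. Arrows are closed under
composition and send active slots to active slots. We write
$a'\circ\mu\in K^A$ for the composition of $a'$ with the restriction of $\mu$
to $A$. A sequence of terms $T_i=(F_i,\lambda_i,a_i,f_i)$ is \emph{bad} if
\[
  f_i(a_j\circ\mu)=0\quad\text{for all $i<j$ and all arrows }
  \mu\colon T_i\to T_j.
\]
A counterexample to (i) is an infinite bad sequence in which all slots are
active. We show that there is no infinite bad sequence at all.

Suppose there is one. Choose $T_0,T_1,\dots$ successively, so that
$T_0,\dots,T_i$ extends to an infinite bad sequence and, given
$T_0,\dots,T_{i-1}$, the set $A_i$ of active slots of $T_i$ is as small as
possible in cardinality. Badness is a condition on pairs, so the resulting
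sequence is bad.

\smallskip\noindent\textit{Step 1: Some $A_i$ is nonempty.}
The ordinals $\le\omega_1$ form a wqo. By hypothesis there is therefore an
arrow $T_i\to T_j$ for some $i<j$. If $A_i$ were empty, $f_i$ would be a
nonzero constant, contradicting badness.

\smallskip\noindent\textit{Step 2: Let $p\in A_i$, and let
$g\in K[A_i\setminus\{p\}]$ satisfy $g(a_i)\ne0$. Then there are $j>i$ and an
arrow $\mu\colon T_i\to T_j$ with $g(a_j\circ\mu)\ne0$.}

Only countably many countable ordinals occur as labels in the sequence. Let
$\alpha<\omega_1$ be larger than all of them. Obtain a term $T'$ from $T_i$ by
lowering the label of $p$ to $\alpha$, restricting $a_i$ to
$A_i\setminus\{p\}$ and replacing $f_i$ by $g$. It has fewer active slots than
$T_i$, so the sequence
\[
  T_0,\dots,T_{i-1},T',T_{i+1},T_{i+2},\dots
\]
is not bad. The pair that violates badness must involve $T'$. For $l<i$, an
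arrow $T_l\to T'$ is also an arrow $T_l\to T_i$, and it yields the same point
of $K^{A_l}$. So $f_l$ vanishes at that point, and the pair is not $(T_l,T')$.
Hence there are $j>i$ and an arrow $\mu\colon T'\to T_j$ with
$g(a_j\circ\mu)\ne0$. We have $\lambda_j(\mu(p))\ge\alpha$, which by the
choice of $\alpha$ forces $\lambda_j(\mu(p))=\omega_1$. Thus $\mu$ is an arrow
$T_i\to T_j$.

\smallskip\noindent\textit{Step 3: Descent.}
For every $i$ let
\[
  X_i=\{\,a_j\circ\mu\mid j>i,\ \mu\colon T_i\to T_j\text{ an arrow}\,\}
  \subseteq K^{A_i}.
\]
The polynomial $f_i$ vanishes on $X_i$ but not at $a_i$. By
Lemma~\ref{lem:delta}(a), $\delta(X_i,a_i,p)$ is finite for all $i$ and all
$p\in A_i$. By Step~1 such pairs $(i,p)$ exist. Choose one for which this
number is smallest.

Take $g$ from Lemma~\ref{lem:delta}(b) for $X_i$, $a_i$ and $p$. Then take $j$
and $\mu$ from Step~2, and let $q=\mu(p)\in A_j$. The map $z\mapsto z\circ\mu$
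sends $a_j$ into $X_i$ by definition. It sends $X_j$ into $X_i$ because arrows
compose. Parts (a), (c) and (b) of the lemma now give, in this order,
\[
  \delta(X_j,a_j,q)<\delta(X_j\cup\{a_j\},a_j,q)
  \le\delta(X_i,a_j\circ\mu,p)\le\delta(X_i,a_i,p).
\]
This contradicts the choice of $(i,p)$ and proves (i).

\smallskip
(ii) Let $X$ be a closed family. Call a pattern $(F,f)$ \emph{valid} if $f$
vanishes on $X(F)$. A state $(G,a)$ with $a\in X(G)$ covers no valid pattern.
Suppose that $X$ has no finite basis, and that valid patterns $(F_i,f_i)$ have
been chosen for $i<j$. They are not a basis, so some state $(F_j,a_j)$ with
$a_j\notin X(F_j)$ covers none of them. Since $X(F_j)$ is a zero set, there is
a valid pattern $(F_j,f_j)$ with $f_j(a_j)\neq0$. Continuing in this way gives
a sequence contradicting (i). \qed
\end{proof}

\subsection{The General Framework}

\begin{proof}[of Theorem~\ref{thm:cover}]
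\textit{Termination.}
Patterns enter the queue only at the start and when $\cW$ grows, and only
finitely many at a time. Suppose that infinitely many patterns
$(F_0,f_0),(F_1,f_1),\dots$ are added to $\cW$. All $F_j$ lie in $\cQ$, and
$(F_j,f_j)$ is not redundant for its predecessors. By the Nullstellensatz
there is a point $a_j$ over the algebraic closure $\overline K$ such that
$f_j(a_j)\ne0$, while $f_i(a_j\circ\mu)=0$ for all $i<j$ and all
$\mu\in\Emb(F_i,F_j)$. This contradicts Theorem~\ref{thm:basis}(i) over
$\overline K$.

\smallskip
(i) Call a state \emph{unsafe} if $\cF$ is coverable from it. By compatibility
and induction on the length of a run, the unsafe states are upward-closed. We
show, by induction on the time at which a pattern enters the queue, that every
state covering it is unsafe. This is clear for the patterns of $\cF$.

Let $(G,h_\gamma)$ be produced from $(F,f)$ as in (\ref{eq:pre}), and let $s$
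cover it. Then $(G,a)\sqsubseteq s$ for some $a$ with $h_\gamma(a)\ne0$. So
$h(a,y)$ is a nonzero polynomial in $y$. As $K$ is infinite, there is $c$ with
$h(a,c)\ne0$. Both factors in (\ref{eq:pre}) are then nonzero. This means that
$(G,a)$ has a transition to a state covering $(F,f)$, which is unsafe by the
induction hypothesis. Hence $(G,a)$ and $s$ are unsafe.

\smallskip
(ii) We first note that a state covering a pattern $(F,f)$ that was ever in
the queue covers the final set $\cW$. This is clear if the pattern was added.
Otherwise it was redundant, and $f(a\circ\nu)\ne0$ implies
$f'(a\circ\nu\circ\mu)\ne0$ for some $(F',f')\in\cW$ and
$\mu\in\Emb(F',F)$.

We now use induction on the length of the run. If $s$ covers $(F,f)\in\cF$ and
its graph lies in $\cQ$, then $F\in\cQ$. So $(F,f)$ was in the queue, and $s$
covers $\cW$.

Otherwise the run starts with a transition
$s=(G,a)\Rightarrow(H,U_{r,m}(a,c))$ with $G\in\cQ$. By the induction
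hypothesis the second state covers some $(F,f)\in\cW$ through an embedding
$\mu$. Take $G'$, $m'$, $\nu$ and $\mu'$ from Definition~\ref{def:bounded}.
Then $G'\in\cQ$, so the procedure has formed the polynomial $h$ of
(\ref{eq:pre}) for $r$, $G'$, $m'$ and $\mu'$. Conditions 2 and 3 of the
definition give
\[
  a\circ\nu\circ m'=a\circ m,\qquad
  U_{r,m'}(a\circ\nu,c)\circ\mu'=U_{r,m}(a,c)\circ\mu .
\]
Hence $h(a\circ\nu,c)\ne0$, and so $h_\gamma(a\circ\nu)\ne0$ for some
$\gamma$. Thus $s$ covers the pattern $(G',h_\gamma)$, which was in the queue,
and therefore covers $\cW$. \qed
\end{proof}

\subsection{Minor Ordering}

Minor embeddings are closed under composition by definition. We use their
description by \emph{branch sets}. A label-preserving injection
$\mu\colon E_F\to E_G$ is a minor embedding exactly when there are disjoint
nonempty sets $B_v\subseteq V_G$, for $v\in V_F$, such that:
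\begin{itemize}
\item if $v$ is the $i$-th node of $e$, then the $i$-th node of $\mu(e)$ lies
in $B_v$;
\item each $B_v$ is connected, where two of its nodes are adjacent if they are
attached to a common edge outside $\mu(E_F)$.
\end{itemize}
Given a sequence of contractions, let $B_v$ consist of the nodes merged into
$v$. Conversely, given branch sets, contract every edge outside $\mu(E_F)$,
merging those of its nodes that come from the same branch set. The nodes
outside the branch sets are then isolated and can be deleted.

We need the following case of \cite[(1.6)]{RS23}.

\begin{theorem}[Robertson and Seymour]\label{thm:rs}
Let $\Omega$ be a wqo and $k\in\mathbb{N}$. Let $G_0,G_1,\dots$ be finite
hypergraphs in which every edge has a label in $\Omega$ and at most $k$ ends,
listed without repetition. Then there are $i<j$, an injection
$\mu\colon E_{G_i}\to E_{G_j}$ and disjoint nonempty sets
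$B_v\subseteq V_{G_j}$, for $v\in V_{G_i}$, with the following properties.
\begin{itemize}
\item The label of $e$ is at most the label of $\mu(e)$.
\item If $e$ has the list $v_1,\dots,v_n$, then $\mu(e)$ has a list
$w_1,\dots,w_n$ with $w_l\in B_{v_l}$ for all $l$.
\item Each $B_v$ is connected, where two of its nodes are adjacent if they are
ends of a common edge.
\end{itemize}
\end{theorem}

\begin{proof}[of Proposition~\ref{prop:minor}]
\textit{Labelled wqo.}
Consider a sequence of graphs with edge labels in a wqo $\Omega$. By Higman's
lemma we may pass to a subsequence in which the edges of arity zero of each
graph embed, respecting labels, into those of all later graphs. For every
other edge, list its distinct nodes in the order of their first occurrence.
Label it with its $\Omega$-label, its $\Lambda$-label and the pattern of
equalities in its tuple of nodes, the last two compared by equality.

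Apply Theorem~\ref{thm:rs}. The sets $B_v$ satisfy the first condition on
branch sets. An edge $\mu(e)$ meets each $B_v$ in at most one node, so it
contributes no adjacency inside $B_v$. Hence the second condition holds too.

\smallskip\noindent\textit{Compatibility.}
Let $s\sqsubseteq t$. Contraction rules turn $t$ into $s$ together with some
isolated nodes. A transition $s\Rightarrow s'$ can be repeated in this state,
and it yields $s'$ together with the same isolated nodes.

\smallskip\noindent\textit{Bounded steps.}
Let $G\Rightarrow_{r,m}H$ with node map $\varphi$, and let $\mu$ embed $F$
into $H$ with branch sets $B_v$. Put $M=m(V_L)$. Call an edge of $G$
\emph{idle} if it survives and is not in $\mu(E_F)$. A \emph{link} consists of
an idle edge and two distinct nodes $w,w'$ attached to it in $G$, such that
$\varphi(w)$ and $\varphi(w')$ lie in the same branch set.

Regard the links as the edges of an undirected multigraph on $V_G$, and choose
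a spanning forest $T$ with the same components. Removing at most $|M|$ links
from $T$ leaves no two nodes of $M$ connected, since each removal on a path
between two such nodes increases the number of components that meet $M$. Call
the idle edges of the removed links \emph{kept}.

Obtain $G_1$ from $G$ as follows. Delete the edges outside $m(E_L)$ that do
not survive. Contract each idle edge that is not kept, merging the two nodes
of each of its links in $T$. No two nodes of $M$ are merged, so $m$ induces a
match $m'$ in $G_1$. A node on which $\varphi$ is undefined lies on no
surviving edge and is not merged with any other node. Consequently the step
$G_1\Rightarrow_{r,m'}H_1$ produces the graph that arises from $H$ by removing
the contracted edges and merging $\varphi(w)$ with $\varphi(w')$ for each of
their links in $T$.

These merges take place inside branch sets, so the images of the $B_v$ in
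$H_1$ are disjoint. They are also connected. An adjacency in $B_v$ through an
edge of $R$ persists. An adjacency in $B_v$ through an idle edge comes from a
link, whose two nodes are joined by a path in $T$. The map $\varphi$ sends all
nodes of this path into $B_v$, and each link of the path has either been
merged or belongs to a kept edge. Thus the same edge map $\mu$ embeds $F$ into
$H_1$.

An isolated node of $G_1$ outside $m'(V_L)$ is isolated in $H_1$. So it either
forms a whole branch set or lies in none. Delete the nodes of the second kind
to obtain $G'$. Let $\nu$ be the inclusion of edges and $\mu'=\mu$. Conditions
2 and 3 of Definition~\ref{def:bounded} hold by construction. The graph $G'$
has at most $n=|E_L|+|E_F|+|V_L|$ edges and at most $|V_L|+|V_F|+\kappa n$
nodes, where $\kappa$ is the largest arity. \qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:minor-basis} and~\ref{thm:lossy}]
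Combine Proposition~\ref{prop:minor} with Theorem~\ref{thm:basis}(ii) and with
Theorem~\ref{thm:cover}, respectively. The minor embeddings between two given
graphs can be computed by exhaustive search. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:colours}]
Let $K=\mathbb{Q}$ and $d=1$. Let $f_i$ be the product of $x_e-x_{e'}$ over
all pairs of edges of $G_i$ with $a_i(e)<a_i(e')$. Then $f_i(a_i)\ne0$.
Theorem~\ref{thm:basis}(i) gives $i<j$ and a minor embedding $\mu$ with
$f_i(a_j\circ\mu)\ne0$, which is the claim. \qed
\end{proof}

\subsection{Subgraph and Induced Subgraph Orderings}

\begin{lemma}\label{lem:forest}
Subgraph embeddings form a labelled wqo on $\cG_k$, and induced subgraph
embeddings form a labelled wqo on $\cG_{k,n}$.
\end{lemma}

\begin{proof}
Let $\kappa\ge1$ bound the arities, and let $G\in\cG_k$. We first construct a
rooted forest on $V_G$ of bounded height in which the nodes of each edge lie
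on one branch.

A path in the bipartite incidence graph of $G$ has at most $2k+3$ vertices.
Take a depth-first search forest $D$ of this graph. Its branches have at most
$2k+3$ vertices, and adjacent vertices lie on a common branch. For a node $v$,
let $\tau(v)$ be the vertex closest to the root among $v$ and the edges
attached to $v$. If $v$ is a node of the edge $e$, then $\tau(v)$ is $e$ or an
ancestor of $e$. Place $v$ above $w$ if $\tau(v)$ is a proper ancestor of
$\tau(w)$, and order nodes with the same value of $\tau$ linearly in any way.
At most $\kappa$ nodes share a value. So this is a forest of height at most
$\kappa(2k+3)$ with the required property.

Add a common root. Store each edge at its lowest node, or at the root if it has
arity zero. The \emph{shape} of an edge is its $\Lambda$-label together with
the tuple of the depths of its nodes. There are finitely many shapes, and the
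nodes of an edge are determined by its shape and the place where it is stored.

Now let the edges have labels in a wqo $\Omega$. Label each vertex of the tree
with one word per shape, listing the $\Omega$-labels of the edges of that
shape stored there. For subgraph embeddings, compare words by the subword
ordering. For induced subgraph embeddings, compare only words of equal length,
letter by letter. In that case the lengths are at most $n$. In both cases the
vertex labels form a wqo.

By Higman's lemma and induction on the height, trees of bounded height with
labels in a wqo are a wqo under injections that preserve the root and the
parent relation and do not decrease labels. Such an injection yields an
injective graph morphism that does not decrease $\Omega$-labels. In the second
case every edge stored at a vertex of the image is in the image, so the
morphism is induced. \qed
\end{proof}

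\begin{proof}[of Propositions~\ref{prop:subgraph} and~\ref{prop:induced}]
The sets $\cG_k$ and $\cG_{k,n}$ are decidable and downward-closed. By
Lemma~\ref{lem:forest}, it remains to check the two conditions of
Section~\ref{sec:framework}.

\smallskip\noindent\textit{Compatibility.}
Let $G_1$ be a subgraph of $G_2$, with the same attribute values. A match in
$G_1$ is a match in $G_2$. With the same inputs, the result $H_1$ is a
subgraph of the result $H_2$, again with the same values. Suppose that $G_1$ is
induced. Then a surviving edge of $G_2$ outside $G_1$ has a node outside
$G_1$, and this node is not in $H_1$. Hence $H_1$ is induced in $H_2$.
Negative edge conditions depend only on the subgraph induced by the matched
nodes, which in this case is the same in both graphs.

\smallskip\noindent\textit{Bounded steps.}
Let $G\Rightarrow_{r,m}H$, and let $\mu$ come from an injective morphism
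$F\to H$ whose image has the node set $N$. Let $G'$ have the nodes
$m(V_L)\cup(N\setminus V_R)$. For subgraph embeddings, its edges are $m(E_L)$
and the surviving edges in $\mu(E_F)$. For induced subgraph embeddings, its
edges are all edges of $G$ on these nodes. In the second case $m$ still
satisfies the negative edge conditions.

The graph $G'$ has at most $|V_L|+|V_F|$ nodes. It has at most $|E_L|+|E_F|$
edges in the first case, and at most $n$ edges per label and tuple of nodes in
the second. Rewriting $G'$ at $m$ gives a subgraph of $H$ on the nodes
$V_R\cup N$, which is induced in the second case and contains the image of
$F$. So Definition~\ref{def:bounded} is satisfied with $m'=m$, $\mu'=\mu$ and
the inclusion $\nu$. \qed
\end{proof}

\end{document}
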